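\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\thh}{\hat{\bt}}
\newcommand{\ybar}{\bar{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Localized Random Search with Noisy Loss Measurements:\\
Selection Bias, Lower Bounds, and Optimal Rates in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized random search, simulated annealing, and evolution strategies without
recombination perturb stored points at random and favor those with a low
measured loss. We study all searches that use isotropic perturbations and decide
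from the measurements without seeing the perturbation directions. Under Gaussian
noise of standard deviation $\sigma\ge\eta/p$, we determine, up to logarithmic
factors, how many measurements they need in the worst case to minimize a convex
loss on $\R^p$ to accuracy $\eta$ from an initial distance $R$. The answer is
$\sigma^2G^2R^2p^3/\eta^4$ for $G$-Lipschitz losses and $\sigma^2MR^2p^3/\eta^3$
for losses with an $M$-Lipschitz gradient. The lower bounds require $p$ to exceed
a fixed power of $GR/\eta$ or $MR^2/\eta$, times a logarithmic factor. They allow
unlimited memory and full knowledge of the loss. In the smooth case, one pooled
average and one threshold attain the bound. We also prove a lower bound of order
$p^3$, without logarithms, for every individual Lipschitz loss, at every accuracy
and in every dimension $p\ge20$.
\end{abstract}

\section{Introduction}

Random search asks little of an optimization problem. It generates candidate
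points at random, measures their loss, and uses the measurements to decide which
points to keep \cite[Ch.~2]{spall2003}. When the measurements are noisy, the
usual remedies are to average them and to impose an acceptance threshold. Zhou
and Jiang \cite{zhoujiang} proved almost sure convergence for a blind random
search that uses both remedies and pools the measurements at its current
estimate. Zhou and Spall \cite{zhouspall} obtained its convergence rates. Both
papers propose extending the approach to localized search and simulated
annealing, and the first also asks for more efficient schedules.

These proposals raise the question of how much any such refinement can achieve.
A search could test sequentially, adapt its step size, accept uphill moves, keep
a large population, or return to discarded points. A limit for all these methods
would also allow a definite comparison with stochastic approximation, which is
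the aim of \cite{shs}. The obstacle is selection bias. In \cite{zhoujiang}, this
bias is an error to be controlled. In a lower bound, it is the only source of
progress, and it must be bounded for every decision rule at once.

We obtain such a bound for searches with isotropic perturbations whose decisions
do not use the perturbation directions. Let $K=G^2R^2/\eta^2$ for Lipschitz
convex losses and $K=MR^2/\eta$ for smooth convex losses. This is the classical
iteration count of the gradient method. Under Gaussian noise with
$\sigma\ge\eta/p$, and in sufficiently high dimension, we show that the optimal
worst-case number of measurements is
\[
  K\times p\times(\sigma p/\eta)^2
\]
up to logarithmic factors. Simple rules attain this cost with $O(Kp)$
comparisons, each based on $O((\sigma p/\eta)^2)$ measurements. The main work is
to prove that no search in the class can avoid multiplying these three factors.
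A second theorem gives a cubic lower bound for each Lipschitz loss separately,
with no relation required between dimension and accuracy.

\section{The Algorithms}
\label{sec:algorithm}

Let $L$ be a loss on $\R^p$, observed through measurements
$y(\bt)=L(\bt)+\epsilon$. The lower bounds concern the following class.

\begin{definition}[Selection search]
A selection search starts from one point $\thh_0$ and makes at most $N$
measurements. For each measurement it does one of two things.
\begin{itemize}
\item It chooses an existing point and measures it.
\item It chooses an existing point $\bt$, called the parent, and a length $h>0$.
The new point $\bt+hU$ is then generated and measured, where $U$ is an
independent uniform unit vector. We call this a \emph{step}.
\end{itemize}
Finally it returns an existing point $\thh$. Points are referred to by their
labels. Every choice is a measurable function of the past measurements and an
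independent random seed. This function may be designed with full knowledge of $L$
and $\thh_0$, but the directions $U$ are not among its arguments.
\end{definition}

A random length gives any isotropic perturbation, including a Gaussian one. The
class therefore contains isotropic localized random search, simulated annealing,
and mutation-only evolution strategies, with any rules for averaging,
thresholding, and step size that are based on the measurements. It contains the
algorithm of \cite{zhoujiang} when candidates are uniform on a ball centered at
$\thh_0$. It excludes gradient estimation, recombination, and covariance
adaptation, all of which use the directions.

The upper bounds use two members of the class. Both take the accuracy $\eta$, the
noise level $\sigma$, a bound $R$ on the initial distance, and either $M$ or $G$.
Below, $\delta>0$ is a sufficiently small absolute constant.

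\begin{enumerate}
\item \textbf{Initialization:} Put $n=\lceil(\sigma p/(\delta\eta))^2\rceil$ and
$\nu=\sigma/\sqrt n$. Put $s=\sqrt{\nu/(Mp)}$ for a smooth loss and $s=\nu/G$ for
a Lipschitz loss. Let $\bar k=\lceil R^2/(s^2p)\rceil$, and draw $J$ uniformly
from $\{0,\dots,\bar k-1\}$. Let $\ybar(\thh_0)$ be the average of $n$
measurements at $\thh_0$.
\item \textbf{Search step (iteration $k$):} A candidate is a point $\thh_k+w$
with a fresh $w\sim N(0,s^2I)$. Its value $\ybar$ is the average of $n$
measurements.
\begin{itemize}
\item \emph{Pooled rule (smooth loss).} Generate one candidate, and accept it if
\[
  \ybar(\thh_k+w)<\ybar(\thh_k)-\nu .
\]
An accepted candidate becomes $\thh_{k+1}$ and keeps its average. After a
rejection, set $\thh_{k+1}=\thh_k$, take $n$ more measurements there, and pool
them with the earlier ones at that point.
\item \emph{Paired rule (Lipschitz loss).} Generate two candidates, and let
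$\thh_{k+1}$ be the one with the smaller value.
\end{itemize}
\item \textbf{Termination:} Return $\thh=\thh_J$.
\end{enumerate}

\noindent\emph{Relation to earlier bounds.}\par
\noindent Definition~1 is a noisy, continuous counterpart of the unary unbiased
model of Lehre and Witt \cite{lehre}. Without noise, J\"agersk\"upper
\cite{jaegers} proved lower bounds linear in $p$ for evolution strategies with
isotropic mutations. With noise, Arnold and Beyer \cite{arnold} analyzed the
progress of a particular strategy on the sphere function. Astete-Morales, Cauwet,
and Teytaud \cite{astete} showed that strategies without large mutations cannot
beat the rate $N^{-1/2}$ on that function. Theirs is the closest published lower
bound known to us. It concerns the exponent of $N$, whereas ours gives the joint
dependence on dimension, accuracy, and conditioning, and allows all step lengths.
On bit strings, Friedrich et al.\ \cite{friedrich} separated one mutation-only
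algorithm from one that uses recombination.

Upper bounds for methods based on noisy comparisons include
$\tilde O(\sigma^2p^3/\eta^2)$ for smooth strongly convex losses of fixed
condition number \cite{jnr}, and bounds for reaching stationary points by random
search \cite{ncrs}. For unrestricted algorithms on the former class, the optimal
order is $p^2/\eta^2$ \cite{shamir}. Our proofs borrow the argument of the
sequential information inequality \cite{wolfowitz}, geometric discounting from
bandit theory \cite{gittins}, and size-biased lineages from branching processes
\cite{lpp}. The union bound over acceptance times in Part~I is from
\cite{zhoujiang}.

\section{Convergence Analysis}
\label{sec:analysis}

The letters $c$ and $C$, when used as constants, denote positive absolute
constants that may change from line to line. We use the following assumptions.

\begin{itemize}
\item[\textbf{A1}] \emph{(Noise).} The measurement errors are i.i.d.\
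$N(0,\sigma^2)$, with $\sigma>0$, and are independent of the directions and the
seed.
\item[\textbf{A2}] \emph{(Convexity).} $L$ is convex on $\R^p$ and has a
minimizer $\bt^*$ with $\|\thh_0-\bt^*\|\le R$.
\item[\textbf{A3}] \emph{(Regularity).} In the \emph{Lipschitz case}, $L$ is
$G$-Lipschitz and $K:=G^2R^2/\eta^2$. In the \emph{smooth case}, $\nabla L$ is
$M$-Lipschitz and $K:=MR^2/\eta$.
\end{itemize}

\begin{theorem}
\label{thm:main}
Assume A1 and fix either case of A3. Suppose that $K\ge100$ and
$\sigma\ge\eta/p$, and put
\[
  N_*:=K\sigma^2p^3/\eta^2 .
\]
\begin{itemize}
\item[(a)] For every loss satisfying A2 and A3, the corresponding rule of
Section~\ref{sec:algorithm} uses at most $CN_*$ measurements and satisfies
$\Prob(L(\thh)-L(\bt^*)\le\eta)\ge3/4$.
\item[(b)] Suppose also that $p\ge CK^{22}\log^2N_*$. There are a loss and an
initial point satisfying A2 and A3 for which every selection search with
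$N\le cN_*/\log^3N_*$ satisfies $\Prob(L(\thh)-L(\bt^*)\le\eta)\le1/4$.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{thm:every}
Assume A1 and let $p\ge20$. Let $L$ be any $G$-Lipschitz function, let $\bt^*$ be
any point, and let $0<r\le\|\thh_0-\bt^*\|$. Every selection search with at most
$N$ measurements satisfies
\[
  \Prob\bigl(\|\thh-\bt^*\|\le r/2\bigr)
  \le\frac{13}{p}+\frac{300\,NG^2r^2}{\sigma^2p^3}.
\]
\end{theorem}

Theorem~\ref{thm:main} separates selection from stochastic approximation.
Consider the Lipschitz case with $\sigma\ge\eta$, and let $h$ be a small multiple
of $\eta/G$. The vector $p\,[y(\bt+hU)-y(\bt-hU)]\,U/(2h)$ is an unbiased
gradient estimate for a convex function within $Gh$ of $L$ \cite{fkm}. Its second
moment is $O(p^2G^2\sigma^2/\eta^2)$, so the standard stochastic gradient bound
gives accuracy $\eta$ from $O(N_*/p)$ measurements. When $G$, $R$, and $\sigma$
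are of unit order, the method of \cite{lattimore} needs $\tilde O(p^3/\eta^2)$
measurements, whereas $N_*$ has order $p^3/\eta^4$.

By Theorem~\ref{thm:every}, halving the initial distance $r$ with probability
$3/4$ costs at least $c\sigma^2p^3/(Gr)^2$ measurements, however favorable the
Lipschitz loss is. This order is attained. If $L$ is convex,
$L(\bt)-L(\bt^*)\ge\gamma\|\bt-\bt^*\|$, and $\sigma\ge\gamma r/p$, then
Theorem~\ref{thm:main}(a) with $R=r$ and $\eta=\gamma r/10$ matches it within the
factor $C(G/\gamma)^4$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are seven parts. Part~I proves (a). Parts~II and~III bound the bias that
selection can create along a line of descent. Part~IV introduces a loss with a
narrow valley. Parts~V and~VI show that, on this loss, selection has little
effect in the direction of the level sets. Part~VII concludes that progress along
the valley requires about $K$ times as much selection across it, which proves
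(b). We take $\bt^*=0$ throughout.

\subsubsection*{Part I: The upper bound}
Since $\sigma\ge\eta/p$, we have $\delta\eta/(2p)\le\nu\le\delta\eta/p$. For
fixed $\delta$, both rules thus have $\bar k\le CKp$ and use at most
$(2\bar k+1)n\le CN_*$ measurements.

Write $\Delta(\bt)=L(\bt)-L(0)$. Convexity gives
$\ip{\nabla L(\bt)}{\bt}\ge\Delta(\bt)$ almost everywhere. Condition on the past,
with $\thh_k=\bt$. Suppose that the value of the candidate $\bt+w$ is compared
with a level $t$ that is independent of $w$ and of the candidate's noise. Given
$w$ and $t$, the value is below $t$ with probability $\Phi(\chi)$, where
$\chi=(t-L(\bt+w))/\nu$. Here $\Phi$ and $\varphi$ are the standard normal
distribution function and density. Since
$\|\bt+w\|^2-\|\bt\|^2\le2\ip{\bt+w}{w}$, Gaussian integration by parts gives
\begin{equation}
\begin{aligned}
  \E\bigl[(\|\bt+w\|^2-\|\bt\|^2)\Phi(\chi)\bigr]
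  &\le2s^2\,\E\Bigl[p\,\Phi(\chi)
     -\frac{\varphi(\chi)}{\nu}\ip{\nabla L(\bt+w)}{\bt+w}\Bigr]\\
  &\le2s^2(p-Q),
\end{aligned}
\label{eq:stein}
\end{equation}
where $Q:=\E[\varphi(\chi)\Delta(\bt+w)]/\nu\ge0$.

\emph{The paired rule.} Here $t$ is the value of the other candidate, and
\eqref{eq:stein} applies once to each candidate. Let
$E_k=\{\Delta(\thh_k)>\eta\}$. The variable $\Delta(\bt+w)$ has mean at least
$\Delta(\bt)$ by Jensen's inequality. Its variance is at most $G^2s^2=\nu^2$ by
the Gaussian Poincar\'e inequality. With probability at least $c$, both
candidates therefore have losses within $2\nu$ of their common mean, and the
other candidate's averaged noise lies in $[-\nu,\nu]$. In that event
$|\chi|\le5$, and on $E_k$ also $\Delta(\bt+w)\ge\eta/2$. Hence
$Q\ge c\eta/\nu\ge cp/\delta$ on $E_k$.

\emph{The pooled rule.} Here $t=L(\bt)+\bar\epsilon_k-\nu$, where
$\bar\epsilon_k$ is the pooled error. Draw the noise of all batches in advance.
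For each $j\ge1$, the error that would result if the pool consisted of $j$
batches is a fixed average with law $N(0,\nu^2/j)$. The actual error is one of
these averages, so
\[
  \Prob(|\bar\epsilon_k|>3\nu)\le\sum_{j\ge1}2e^{-9j/2}<0.03 .
\]
Let $E_k=\{\Delta(\thh_k)>\eta,\ |\bar\epsilon_k|\le3\nu\}$. On $E_k$, put
$b=\min\{1,\nu/(s\|\nabla L(\bt)\|)\}$. With probability at least $cb$, the
component of $w$ along $\nabla L(\bt)$ has length at most $sb$, and the
orthogonal component has squared length at most $2s^2p$. Smoothness then gives
$|L(\bt+w)-L(\bt)|\le3\nu$. Thus $|\chi|\le7$ and
$\Delta(\bt+w)\ge\Delta(\bt)/2$. Since $\|\nabla L\|^2\le2M\Delta$, on $E_k$ we
obtain
\[
  Q\ge\frac{cb\,\Delta(\bt)}{\nu}
  \ge c\min\Bigl\{\frac\eta\nu,\sqrt{\frac{p\eta}{2\nu}}\Bigr\}
  \ge\frac{cp}{\sqrt\delta}.
\]

For either rule, summing \eqref{eq:stein} over $\bar k$ iterations gives
\[
  0\le\E\|\thh_{\bar k}\|^2
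  \le R^2+4s^2p\sum_{k<\bar k}\bigl(1-c\delta^{-1/2}\Prob(E_k)\bigr).
\]
Because $R^2\le\bar ks^2p$, it follows that $\Prob(E_J)\le C\sqrt\delta$, with
$C$ independent of $\delta$. Hence
$\Prob(\Delta(\thh)>\eta)\le C\sqrt\delta+0.03\le1/4$ for small $\delta$.

\subsubsection*{Part II: Sensitivity of the sampling effort}
Let $L$ be continuously differentiable with bounded gradient, and consider any
selection search. Its points form a tree. The \emph{family} of a point consists
of that point and its descendants.

Fix $T>0$ and a point $o$. After each measurement in the family of $o$, interrupt
the whole search with probability $1-e^{-1/T}$, using independent coins. Consider
a moment when the search, not yet interrupted, has chosen the parent and the
length for a new point $v$ in this family. The case $v=o$ is allowed. Condition
on the entire past, including all positions. Place $v$ at an arbitrary location
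$\xi\in\R^p$, and let the search continue.

Let $n_v$ be the number of measurements made in the family of $v$, and let
$\bt_1,\dots,\bt_{n_v}$ be their locations. Define $g(\xi)=\E_\xi[n_v]$. Since
$v$ is measured at once, $1\le g\le N$. We claim that, for every $f\in\R^p$,
\begin{equation}
  \ip{\nabla g(\xi)}{f}^2
  \le\frac{T}{\sigma^2}\,g(\xi)\,
     \E_\xi\sum_{k\le n_v}\ip{\nabla L(\bt_k)}{f}^2 .
  \label{eq:sens}
\end{equation}
In particular, if $L$ is $G$-Lipschitz, then
\begin{equation}
  \|\nabla\log g\|\le G\sqrt T/\sigma .
  \label{eq:crude}
\end{equation}

To prove \eqref{eq:sens}, hold the seed, the later directions, the coins, and the
measured values fixed. All decisions are then fixed. Changing $\xi$ translates
the family of $v$ and moves no other point. The derivative of the log likelihood
in the direction $f$ is therefore $Y_{n_v}$, where
\[
  Y_k=\sigma^{-2}\sum_{j\le k}\ip{\nabla L(\bt_j)}{f}\,\epsilon_j
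\]
and $\epsilon_j$ is the noise in the $j$th measurement in the family.
Differentiation under the expectation is justified by dominated convergence,
because $N$ and $\nabla L$ are bounded. The event $\{n_v\ge k\}$ is decided
before $\epsilon_k$ is drawn. Hence
\[
  \ip{\nabla g}{f}=\E[n_vY_{n_v}]
  =\sum_{k\ge1}\E\bigl[\one\{n_v\ge k\}Y_{k-1}\bigr].
\]
Put $V=\sum_{k\ge1}\E[\one\{n_v\ge k\}Y_k^2]$. The coin tossed after the $k$th
measurement is independent of $\one\{n_v\ge k\}Y_k^2$, and an interruption there
forces $n_v=k$. Consequently,
\[
  \sum_{k\ge1}\E\bigl[\one\{n_v\ge k\}Y_{k-1}^2\bigr]\le e^{-1/T}V,
  \qquad
  \E[Y_{n_v}^2]\ge(1-e^{-1/T})V .
\]
The Cauchy--Schwarz inequality now gives
$\ip{\nabla g}{f}^2\le g\,\E[Y_{n_v}^2]/(e^{1/T}-1)\le Tg\,\E[Y_{n_v}^2]$.
Orthogonality of martingale increments turns this into \eqref{eq:sens}.

\subsubsection*{Part III: Selection bias along a line of descent}
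Keep $o$ and $T$, condition on the past through the placement of $o$, and fix
$\ell>0$. To each step in the family of $o$, attach a vector $f$, a number
$B\ge0$, and a set $\mathcal U$ of unit vectors. All three are functions of the
parent's position $\bt$ and the length $h$. Whenever $f\ne0$, let $U'$ be the
reflection of $U$ in the hyperplane orthogonal to $f$, and suppose that every
$U\in\mathcal U$ satisfies the following conditions:
\begin{itemize}
\item[(i)] $U'\in\mathcal U$ and $\ip fU^2\le\|f\|^2\ell/p$;
\item[(ii)] $|\ip{\nabla\log g}{f}|\le B$ on the segment from $\bt+hU$ to
$\bt+hU'$, where $g$ is the function of Part~II for this step.
\end{itemize}
Fix $\lambda>0$ and an integer $m\ge1$. We claim that the uninterrupted search
has the following property with probability at least $1-2N^2e^{-\ell}$. Every
descending path in the family of $o$, whose last point is generated within the
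first $m$ measurements in that family, satisfies
\begin{equation}
  \sum h\ip fU\one\{U\in\mathcal U\}
  \le\frac\ell p\sum(\lambda\|f\|^2+B)h^2+\frac{(m-1)/T+\ell}{\lambda}.
  \label{eq:path}
\end{equation}
The sums run over the steps of the path.

For one step, define
\[
  \zeta=\exp\bigl\{\lambda h\ip fU\one\{U\in\mathcal U\}
        -\lambda(\lambda\|f\|^2+B)h^2\ell/p\bigr\}.
\]
For $f\neq 0$ and $U\in\mathcal U$, put $\alpha=\lambda h|\ip fU|$ and
$\beta=Bh|\ip fU|/\|f\|^2$. By (ii), the values of $g$ at $\bt+hU$ and $\bt+hU'$
differ by a factor of at most $e^{2\beta}$. The $g$-weighted average of
$e^{\lambda h\ip fU}$ over this pair is therefore at most
\[
  \frac{\cosh(\alpha+\beta)}{\cosh\beta}
  \le e^{\alpha^2/2+\alpha\beta}
  \le e^{\lambda(\lambda\|f\|^2+B)h^2\ell/p}.
\]
The first inequality uses $\tanh t\le t$ for $t\ge0$, and the second uses (i). In
all other cases $\zeta\le1$. Thus
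\begin{equation}
  \E_U\bigl[g(\bt+hU)(\zeta-1)\bigr]\le0 .
  \label{eq:factor}
\end{equation}

Fix $j$, and number the points of the family in order of generation. If $v$
descends from the $j$th point, let $\Pi_v$ be the product of the factors $\zeta$
along the path from that point to $v$. Otherwise let $\Pi_v=1$. Write $v^-$ for
the parent of $v$. In the interrupted search, the sum of $\Pi$ over all
measurements in the family of $o$ equals
\[
  n_o+\sum_{v\ne o}n_v(\Pi_v-\Pi_{v^-}).
\]
By \eqref{eq:factor}, each summand has nonpositive conditional mean at the moment
before $v$ is generated. The whole expression thus has mean at most $N$. Each of
the first $m$ measurements of the uninterrupted search escapes interruption with
probability at least $e^{-(m-1)/T}$. By Markov's inequality, the probability that
one of them has $\Pi>e^{(m-1)/T+\ell}$ is at most $Ne^{-\ell}$. A union bound
over the at most $N+1$ values of $j$ proves \eqref{eq:path}.

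\subsubsection*{Part IV: A loss with a narrow valley}
Split $\bt=(x,z)$ into blocks of dimensions $\lfloor p/2\rfloor$ and
$\lceil p/2\rceil$. Put $\kappa=K/100\ge1$ and
\[
  L(\bt)=\sqrt{1+\kappa\|x\|^2+\|z\|^2},
  \qquad\thh_0=(0,z_0),\quad\|z_0\|=1 .
\]
This loss is convex and $\sqrt\kappa$-Lipschitz, and its Hessian is at most
$\kappa I$. The loss $10\eta L(\bt/R)$, started at $R\thh_0$, therefore satisfies
A2 and the chosen case of A3. We work with $L$ itself and from now on write
$\sigma$ for the rescaled noise level $\sigma/(10\eta)$. Success means
$L(\thh)\le1.1$, which requires a point with $\|z\|^2<1/4$.

Let $\ell=C_1\log N_*$, with $C_1$ a large absolute constant. Let
$\delta\le1/2$ be a new small absolute constant, fixed in Part~VII. Define
\[
  a=\frac{\delta p}{\ell},\qquad
  \Lambda=4\kappa^2,\qquad
  T_1=\sigma^2a^2,\qquad
  T_2=\kappa T_1,\qquad
  T_0=\frac{T_1}{\kappa\Lambda^6}.
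\]
The constants in statement (b) are chosen after $C_1$ and $\delta$. Its
hypotheses then imply
\begin{equation}
  N\le\delta aT_2,\qquad
  \frac{2\ell\kappa^2\Lambda^{9}}{a}\le\frac1\Lambda,\qquad
  \frac\ell a\le\delta,\qquad
  \sqrt{\frac\ell p}\le\frac{1}{1000\Lambda}.
  \label{eq:param}
\end{equation}
Also, $N$, $p$, and $\kappa$ are at most $N_*$. In Parts~V--VII, constants $C$ do
not depend on $\delta$. We call an event \emph{negligible} if its probability is
at most $CN_*^{-10}$.

Consider a step from $\bt=(x,z)$. Let $\hat x$ and $\hat z$ be the unit vectors
along $(x,0)$ and $(0,z)$, chosen arbitrarily within the block if the block
vanishes. Let $P$ be the projection onto their span. Call the step
\emph{typical} if $\|PU\|^2\le\ell/p$ and each block of $U$ has squared norm at
least $1/3$. By concentration on the sphere, all steps are typical outside a
negligible event. If a typical step leads to $(x^+,z^+)$, then
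\begin{equation}
  \|x^+\|^2\ge\|x\|^2+2h\ip xU+h^2/3\ge(1-3\ell/p)\|x\|^2 .
  \label{eq:square}
\end{equation}
Moreover, for every $W\ge\max\{\|x\|^2,h^2/48\}$,
\begin{equation}
  \log\Bigl(1+\frac{\|x^+\|^2-\|x\|^2}{W}\Bigr)
  \ge\frac{2h\ip xU}{W}+\frac{h^2}{200W}.
  \label{eq:log}
\end{equation}
Indeed, the left side is $\log(1+\alpha+\beta)$, where $\alpha=2h\ip xU/W$ and
$h^2/(3W)\le\beta\le48$. We have $\alpha^2\le4h^2\ell/(pW)\le1/4$, so
$\log(1+\alpha+\beta)\ge\alpha-\alpha^2+\beta/50$. Both \eqref{eq:square} and
\eqref{eq:log} also hold for the second block.

\subsubsection*{Part V: Location of the early descendants}
Place a new point $v$ at any location $\xi$, after any past, and let the search
run without interruption. Let $x_\xi$ be the first block of $\xi$, and fix a unit
vector $e$ in that block. Put $m=\lceil\ell T_2\rceil$. We claim that, outside a
negligible event, each of the first $m$ measurements in the family of $v$ is made
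at a point whose first block $x'$ satisfies one of the following:
\begin{align}
  &\text{(near)} && |\ip{x'-x_\xi}{e}|\le7/\Lambda;
  \label{eq:near}\\
  &\text{(far)} && \|x'\|\ge\Lambda/2\quad\text{and}\quad
     |\ip{x'}{e}|\le\|x'\|\,(\|x_\xi\|+3)/\Lambda .
  \label{eq:far}
\end{align}
The same claim, with the same proof, holds for the second block.

Apply Part~III with $o=v$ and $T=T_0$ to each of the three choices $f=e$, $f=-e$,
and $f=-(x,0)\one\{\|x\|\le\Lambda\}/\Lambda$. Take
$\mathcal U=\{U:\ip fU^2\le\|f\|^2\ell/p\}$. Outside a negligible event, all
steps are typical and lie in these sets. Since $\|f\|\le1$, the bound
\eqref{eq:crude} allows $B=a/\Lambda^3$. With $\lambda=B$, \eqref{eq:path} and
\eqref{eq:param} give
\begin{equation}
  \sum h\ip fU\le\Lambda^{-3}\sum h^2+\Lambda^{-1}
  \label{eq:short}
\end{equation}
on every path concerned.

Consider a path on which $\|x\|\le\Lambda$ throughout. The third choice of $f$,
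together with \eqref{eq:square} and $\Lambda\ge4$, yields
\begin{equation}
  \|x_{\rm end}\|^2\ge\|x_{\rm start}\|^2+\tfrac15\sum h^2-2 .
  \label{eq:inside}
\end{equation}
Hence $\sum h^2\le6\Lambda^2$. The choices $f=\pm e$ in \eqref{eq:short} then
give $|\ip{x_{\rm end}-x_{\rm start}}{e}|\le7/\Lambda$. This proves
\eqref{eq:near} when the path from $v$ to the measured point stays in
$\{\|x\|\le\Lambda\}$.

Suppose instead that this path visits $\{\|x\|>\Lambda\}$. If it ends there, then
$\|x'\|\ge\Lambda/2$. Otherwise, by \eqref{eq:square}, the point that follows the
last visit has $\|x\|^2\ge\Lambda^2/2$. Then \eqref{eq:inside} again gives
$\|x'\|\ge\Lambda/2$.

It remains to bound the angle in \eqref{eq:far}. Let $x^\circ$ be the first block
at the first visit to $\{\|x\|>\Lambda\}$. If that visit is not $v$ itself, the
preceding point satisfies \eqref{eq:near}, and the typical step from it has
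$h\le2\sqrt3\,\|x^\circ\|$. Therefore
\[
  \frac{|\ip{x^\circ}{e}|}{\|x^\circ\|}
  \le\frac{\|x_\xi\|+2}{\Lambda}+4\sqrt{\ell/p}.
\]
If the first visit is $v$, this inequality is trivial.

Condition on the past through the generation of this point. Apply a rotation of
the first block that fixes $x^\circ$ to all later directions in its family. The
law of the directions is unchanged, since membership in the family is decided
before each direction is drawn. Every loss value is unchanged, and hence so is
every decision. For any specified measurement in that family, the component of
$x'$ orthogonal to $x^\circ$ thus has a uniformly distributed direction. A union
bound over all pairs of a point and a measurement gives, outside a negligible
event,
\[
  \frac{|\ip{x'}{e}|}{\|x'\|}
  \le\frac{|\ip{x^\circ}{e}|}{\|x^\circ\|}+\sqrt{\ell/p}.
\]
Together with \eqref{eq:param}, this proves \eqref{eq:far}.

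\subsubsection*{Part VI: Weak selection along the level sets}
For a parent $\bt=(x,z)$, write $X=\|x\|^2+\kappa^{-2}$ and $Z=\|z\|^2$. Call a
step \emph{active} if $1/4\le Z\le1$ and $h^2\le\min\{X,12\}$. For an active
step, define
\[
  f_1=\Bigl(\frac xX,\,0\Bigr),\qquad
  f_2=\Bigl(-\frac{x}{\kappa X},\,\frac zZ\Bigr),\qquad
  f_3=\frac{f_1}{1+X}.
\]
Without the term $\kappa^{-2}$ in $X$, the vector $f_2$ would be tangent to the
level set of $L$ at $\bt$. All three vectors lie in the range of $P$, so
$\mathcal U=\{U:\|PU\|^2\le\ell/p\}$ satisfies condition (i) of Part~III. Every
point $\xi$ on the segments in condition (ii) satisfies $\|\xi-\bt\|\le4$ and
$\|P(\xi-\bt)\|\le1/\Lambda$. We claim that at all such points
\begin{equation}
\begin{aligned}
  |\ip{\nabla\log g(\xi)}{f_1}|&\le Ca\kappa
     &&\text{when }T=T_1,\\
  |\ip{\nabla\log g(\xi)}{f_2}|&\le Ca\Bigl(1+\frac1{\kappa X}\Bigr)
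     &&\text{when }T=T_2.
\end{aligned}
\label{eq:fine}
\end{equation}
The first bound then also holds for $f_3$.

Place the new point $v$ at $\xi$, and apply Part~V to the two blocks, with
$e=\hat x$ and $e=\hat z$. For a measured point $\bt'=(x',z')$ in the family of
$v$, put $D_x=\ip{x'}{x}/X$ and $D_z=\ip{z'}{z}/Z$. Then
\[
  \ip{\nabla L(\bt')}{f_1}=\frac{\kappa D_x}{L(\bt')},\qquad
  \ip{\nabla L(\bt')}{f_2}=\frac{D_z-D_x}{L(\bt')}.
\]
We have $\|x\|/X\le\kappa/2$, $\|z\|/Z\le2$, and
$L(\bt')\ge\max\{1,\|x'\|,\|z'\|\}$. Recalling that $\Lambda=4\kappa^2$, we
obtain from \eqref{eq:near} and \eqref{eq:far}
\[
\begin{array}{lll}
  \text{first block:}
   & |D_x-\|x\|^2/X|\le C/\kappa\ \text{ if near},
   & |D_x|\le CL(\bt')/\kappa\ \text{ if far};\\[3pt]
  \text{second block:}
   & |D_z-1|\le C/\kappa\ \text{ if near},
   & |D_z|\le CL(\bt')/\kappa\ \text{ if far}.
\end{array}
\]
If both blocks are near, the leading terms of $D_z-D_x$ cancel up to
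$1-\|x\|^2/X=1/(\kappa^2X)$. If either block is far, then $L(\bt')\ge\Lambda/2$,
so both $|D_x|$ and $|D_z|$ are at most $CL(\bt')/\kappa$. In every case,
\begin{equation}
  |\ip{\nabla L(\bt')}{f_1}|\le C\kappa,\qquad
  |\ip{\nabla L(\bt')}{f_2}|\le\frac1{\kappa^2X}+\frac C\kappa .
  \label{eq:info}
\end{equation}

The interrupted search is an initial segment of the uninterrupted one. For
$T\le T_2$ it has $\Prob(n_v>m)\le e^{-\ell}$. Thus \eqref{eq:info} covers all
$n_v$ measurements outside a negligible event. Since
$\|\nabla L\|^2\|f_i\|^2\le C\kappa^3$, that event contributes at most
$CN\kappa^3N_*^{-10}\le C\kappa^{-2}g(\xi)$ to the expectation in
\eqref{eq:sens}. Here we used $g\ge1$. Inserting \eqref{eq:info} into
\eqref{eq:sens}, with $\sqrt{T_1}/\sigma=a$ and $\sqrt{T_2}/\sigma=a\sqrt\kappa$,
proves \eqref{eq:fine}.

\subsubsection*{Part VII: The cost of moving along the valley}
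Apply Part~III to the whole tree with $m=N$ and $\lambda=a$. Use $f=-f_i$ on
active steps and $f=0$, $B=0$ on the other steps. Take $T=T_1$ for $i=1,3$ and
$T=T_2$ for $i=2$. For a descending path, write
\[
  A_i=-\sum_{\rm active}h\ip{f_i}{U},\qquad
  S=\sum_{\rm all}h^2,\qquad
  S'=\sum_{\rm active}\frac{h^2}{X}.
\]
We have $\|f_3\|^2\le\|f_1\|^2\le1/X$ and $\|f_2\|^2\le4+1/(\kappa X)$. Outside a
negligible event, all steps are typical, and \eqref{eq:path}, \eqref{eq:param},
and \eqref{eq:fine} show that every path satisfies
\begin{equation}
  \max\{A_1,\ \kappa A_2,\ A_3\}\le C\delta\,(S'+\kappa S+\kappa).
  \label{eq:three}
\end{equation}

Assume these properties, and suppose that some point has $Z<1/4$. On its line of
descent, take the first point with $Z<1/4$ and the last earlier point with
$Z\ge1$. The latter exists because $\|z_0\|=1$. By \eqref{eq:square}, its
successor has $3/4\le Z<1$. Consider the path from this successor to the first
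point with $Z<1/4$. Along it, $\log Z$ decreases by more than $1$. All its points
have $Z<1$, so all its steps have $h^2\le12$. Its inactive steps are therefore
those with $h^2>X$.

\emph{The second block.} Apply \eqref{eq:log} with $W=Z$ to every step. An
inactive step has $h>1/\kappa$, so
$|2h\ip zU/Z|\le4h\sqrt{\ell/p}\le h^2/400$. On an active step,
$(0,z/Z)=f_2+f_1/\kappa$. Summation gives
\begin{equation}
  A_2+\frac{A_1}{\kappa}\ge\frac12+\frac S{800}.
  \label{eq:need}
\end{equation}

\emph{The first block.} The function $\psi=\log X-\log(1+X)$ increases with $X$
and takes values in $[-\log(1+\kappa^2),0]$. An inactive step has $h>\|x\|$, so
it increases $X$ by \eqref{eq:square}. On an active step, apply \eqref{eq:log}
with $W=X$, and bound the increment of $\log(1+X)$ by $(2h\ip xU+h^2)/(1+X)$. The
increment of $\psi$ is then at least $2h\ip{f_3}{U}+h^2/(200X)-h^2$. Summation
gives
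\[
  S'/200\le\log(1+\kappa^2)+S+2A_3 .
\]
For small $\delta$, this and \eqref{eq:three} imply $S'\le C\kappa(1+S)$.

A second use of \eqref{eq:three} now yields $A_2+A_1/\kappa\le C\delta(1+S)$.
This contradicts \eqref{eq:need} when $\delta$ is a sufficiently small absolute
constant. Thus the event that any point has $Z<1/4$ is negligible, and (b)
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Take $\bt^*=0$ and $q=p/4$. Mollification approximates $L$ uniformly by smooth
$G$-Lipschitz functions, and the law of the search then converges in total
variation. We may therefore assume that $L$ is smooth and use \eqref{eq:crude}.
Part~I shows that weak selection cannot increase the mean of $\|\bt\|^{-q}$.
Part~II sums this inequality over the tree.

\subsubsection*{Part I: One step under weak selection}
Let $\bt\ne0$, and let $g>0$ be such that $\log g$ is $p/(4\|\bt\|)$-Lipschitz.
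We claim that, for every $h>0$,
\begin{equation}
  \E_U\bigl[g(\bt+hU)\bigl(\|\bt+hU\|^{-q}-\|\bt\|^{-q}\bigr)\bigr]\le0 .
  \label{eq:super}
\end{equation}
By scaling, assume $\|\bt\|=1$. Write $U=-\alpha\bt+\beta e$, where $e$ is a unit
vector orthogonal to $\bt$ and $\beta=\sqrt{1-\alpha^2}$. The variable $\alpha$
is independent of $e$ and has density proportional to $\beta^{p-3}$. The
integrand is positive only when $\alpha>h/2$. Pair each such $\alpha$ with
$\alpha'=h-\alpha\in(-1,h/2)$, keeping $e$ fixed. Put
$\beta'=\sqrt{1-\alpha'^2}$ and $b=\beta'/\beta$.

The paired points have squared norms $1-\omega$ and $1+\omega$, where
$\omega=h(\alpha-\alpha')=\beta'^2-\beta^2$. Since
$1-\omega=(h-\alpha)^2+\beta^2\ge\beta^2$, we have $b^2\ge1/(1-\omega)$. Using
$h=\alpha+\alpha'$, the distance between the two points equals
\[
  (\beta'-\beta)\sqrt{(\beta+\beta')^2+(\alpha+\alpha')^2}
  \le2(\beta'-\beta)\le2\log b .
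\]
Their values of $g$ thus differ by a factor of at most $b^{p/2}$. Comparing
integrands gives
\[
  \frac{(1-\omega)^{-q/2}-1}{1-(1+\omega)^{-q/2}}
  =\frac{\int_0^\omega(1-t)^{-q/2-1}\,dt}
        {\int_0^\omega(1+\omega-t)^{-q/2-1}\,dt}
  \le(1-\omega)^{-q/2-1}\le b^{q+2}.
\]
The density at $\alpha$ is $b^{-(p-3)}$ times the density at $\alpha'$. Since
$p/2+q+2\le p-3$ for $p\ge20$, each pair contributes a nonpositive amount. This
proves \eqref{eq:super}.

\subsubsection*{Part II: Summation over the tree}
For $\rho\ge r$, put $T(\rho)=(\sigma p/(4G\rho))^2$. After the search ends,
append $\lceil3T(r)\rceil$ measurements at $\thh$. In this extended search,
without interruption, let $n_v$ count the measurements in the family of $v$, and
let $n_v^0$ count those at $v$ itself. Define
\[
  w_\rho(v)=1-e^{-n_v/T(\rho)},
\]
\[
  m_\rho(v)=1-e^{-n_v^0/T(\rho)}+\sum_{v'\text{ child of }v}w_\rho(v')
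            -w_\rho(v)\one\{v\text{ is not the root}\}.
\]
Subadditivity of $1-e^{-t}$ gives $m_\rho(v)\ge0$. The terms $w_\rho$ cancel in
the sum over $v$, and the point $\thh$ contributes at most $1$ to what remains.
Hence
\begin{equation}
  \sum_vm_\rho(v)\le1+N/T(\rho).
  \label{eq:mass}
\end{equation}

Let $\bt_v$ be the position of $v$, and put $u_v=(r/\|\bt_v\|)^q$. Define
\[
  \rho(s)=r\max\{1,s^{-1/q}\},\qquad
  F_v(u)=\int_0^uw_{\rho(s)}(v)\,ds .
\]
The function $F_v$ is concave, because $w_\rho$ increases with $\rho$. Fix
$t\in(1,2^q]$. Let $\mathcal V$ be the set of points that, together with all
their ancestors, have $u<t$. It contains the root. For $v\in\mathcal V$ and a
child $v'$ of $v$, concavity gives
\begin{equation}
  F_{v'}(\min\{u_{v'},t\})-F_{v'}(u_v)
  \le w_{\rho(u_v)}(v')\,(u_{v'}-u_v).
  \label{eq:edge}
\end{equation}
Given the past and $\bt_{v'}=\xi$, the mean of $w_\rho(v')$ is
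$(1-e^{-1/T(\rho)})g(\xi)$. Here $g$ is the function in \eqref{eq:crude}, with
$o=v'$ and $T=T(\rho)$. Its logarithm is $p/(4\rho)$-Lipschitz, and
$\rho(u_v)\ge\|\bt_v\|$. By \eqref{eq:super}, the right side of \eqref{eq:edge}
has nonpositive conditional mean before $v'$ is generated.

Sum the left side of \eqref{eq:edge} over all these pairs. After regrouping, the
sum is at least
\[
  \sum_{v'\notin\mathcal V,\ \text{parent in }\mathcal V}F_{v'}(t)
  -\sum_{v\in\mathcal V}\int_0^{u_v}m_{\rho(s)}(v)\,ds .
\]
Let $\pi=\Prob(\|\thh\|\le r/2)$. On that event, $\thh$ belongs to the family of
some $v'$ in the first sum, and $F_{v'}(t)\ge tw_r(v')\ge0.9t$. Take
expectations, and split the integrals at $s=1$. By \eqref{eq:mass} and
$\int_0^1s^{-2/q}ds\le5/3$,
\[
  0.9\,t\,\pi\le1+\frac{5N}{3T(r)}
  +\E\sum_vm_r(v)\,u_v\one\{u_v<t\}.
\]
Multiply by $t^{-2}$ and integrate over $(1,2^q]$. Since
$\int_u^\infty ut^{-2}dt=1$, another use of \eqref{eq:mass} gives
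\[
  0.9\,\pi\,q\log2\le2+\frac{8N}{3T(r)}.
\]
Substituting $q=p/4$ and $T(r)=(\sigma p/(4Gr))^2$ completes the proof.
\end{proof}

\section{Conclusions}

Under Gaussian noise, and in the high-dimensional range of
Theorem~\ref{thm:main}, the worst-case cost of convex minimization by selection
search is $K\sigma^2p^3/\eta^2$ up to logarithmic factors. On smooth losses, a
localized form of the pooled comparison of \cite{zhoujiang} attains this cost.
Populations, annealing, sequential tests, and adaptive schedules can improve on
it in the worst case by logarithmic factors only. A larger gain requires leaving
the class, for example by using the perturbation directions as stochastic
approximation does.

Both lower bounds rest on inequality \eqref{eq:sens}, which limits how quickly
the effort spent on a point and its descendants can vary with the location of
that point. In its simplest form it applies to every Lipschitz loss, and it gives
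the cubic bound of Theorem~\ref{thm:every} at every accuracy for $p\ge20$.

The exponent $22$ and the logarithmic factors in Theorem~\ref{thm:main}(b) have
not been optimized. We do not determine the worst-case cost when $K$ is large
relative to $p$. Other open cases include perturbations that are not isotropic
and constrained domains, where feasibility supplies information that is free of
noise.

\begin{thebibliography}{99}

\bibitem{spall2003}
J.~C. Spall, \emph{Introduction to Stochastic Search and Optimization:
Estimation, Simulation, and Control}. Wiley, 2003.

\bibitem{zhoujiang}
Z.~Zhou and X.~Jiang, ``Blind random search with noisy loss measurements:
Averaging, thresholding, and almost sure convergence,'' arXiv:2609.04636, 2026.

\bibitem{zhouspall}
Z.~Zhou and J.~C. Spall, ``Blind random search with noisy measurements: Almost
sure convergence and convergence rates,'' arXiv:2610.33302, 2026.

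\bibitem{shs}
J.~C. Spall, S.~D. Hill, and D.~R. Stark, ``Theoretical framework for comparing
several stochastic optimization approaches,'' in \emph{Probabilistic and
Randomized Methods for Design under Uncertainty}. Springer, 2006, pp.~99--117.

\bibitem{lehre}
P.~K. Lehre and C.~Witt, ``Black-box search by unbiased variation,''
\emph{Algorithmica}, vol.~64, pp.~623--642, 2012.

\bibitem{jaegers}
J.~J\"agersk\"upper, \emph{Probabilistic Analysis of Evolution Strategies Using
Isotropic Mutations}. Dissertation, Universit\"at Dortmund, 2006.

\bibitem{arnold}
D.~V. Arnold and H.-G. Beyer, ``Local performance of the (1+1)-ES in a noisy
environment,'' \emph{IEEE Trans. Evol. Comput.}, vol.~6, pp.~30--41, 2002.

\bibitem{astete}
S.~Astete-Morales, M.-L. Cauwet, and O.~Teytaud, ``Evolution strategies with
additive noise: A convergence rate lower bound,'' in \emph{Proc. Foundations of
Genetic Algorithms}, 2015, pp.~76--84.

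\bibitem{friedrich}
T.~Friedrich, T.~K\"otzing, M.~Krejca, and A.~M. Sutton, ``The benefit of sex in
noisy evolutionary search,'' arXiv:1502.02793, 2015.

\bibitem{jnr}
K.~G. Jamieson, R.~D. Nowak, and B.~Recht, ``Query complexity of derivative-free
optimization,'' in \emph{Advances in Neural Information Processing Systems},
2012.

\bibitem{ncrs}
T.~El Bakkali, R.~Bouftini, Q.~Zhang, and O.~Saadi, ``Noisy pairwise-comparison
random search for smooth nonconvex optimization,'' arXiv:2601.21166, 2026.

\bibitem{shamir}
O.~Shamir, ``On the complexity of bandit and derivative-free stochastic convex
optimization,'' in \emph{Proc. Conf. Learning Theory}, 2013.

\bibitem{wolfowitz}
J.~Wolfowitz, ``The efficiency of sequential estimates and Wald's equation for
sequential processes,'' \emph{Ann. Math. Statist.}, vol.~18, pp.~215--230, 1947.

\bibitem{gittins}
J.~C. Gittins, ``Bandit processes and dynamic allocation indices,'' \emph{J. Roy.
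Statist. Soc. B}, vol.~41, pp.~148--177, 1979.

\bibitem{lpp}
R.~Lyons, R.~Pemantle, and Y.~Peres, ``Conceptual proofs of $L\log L$ criteria
for mean behavior of branching processes,'' \emph{Ann. Probab.}, vol.~23,
pp.~1125--1138, 1995.

\bibitem{fkm}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in
the bandit setting: Gradient descent without a gradient,'' in \emph{Proc.
ACM-SIAM Symp. Discrete Algorithms}, 2005, pp.~385--394.

\bibitem{lattimore}
T.~Lattimore and A.~Gy\"orgy, ``A second-order method for stochastic bandit
convex optimisation,'' in \emph{Proc. Conf. Learning Theory}, 2023.

\end{thebibliography}

\end{document}
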